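\documentclass[a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\up}{\underline{p}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Stratified regenerative Monte Carlo for invariant measures]
{Stratified regenerative Monte Carlo method with optimal complexity for invariant measures}
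\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{invariant measure, SDE, metastability, regeneration, stratification, query complexity}
\subjclass[2020]{60H35, 65C05, 65C40, 65Y20}

\begin{document}

\begin{abstract}
A Monte Carlo method is constructed for expectations under the invariant measure of the $d$-dimensional SDE $\mathrm dX=\Lambda a(X)\dd t+\sigma(X)\dd W$, where $\Lambda\ge1$ is an inverse temperature. The drift is dissipative, but need not be contractive, continuous or a gradient. For smooth drifts and additive noise, the spring-coupled multilevel method of Hoel and Ragunathan attains mean square error $\epsilon^2$ at cost $\epsilon^{-2}$ times logarithmic factors. It simulates up to the relaxation time, which can be exponential in $\Lambda$.

We remove both the logarithms in $\epsilon$ and the relaxation time. For every square-integrable payoff, our estimator uses $\cO(\Lambda^{2d}\epsilon^{-2})$ evaluations of the coefficients and $\cO(\epsilon^{-2})$ evaluations of the payoff. We also prove that every randomized algorithm needs $\Omega(\Lambda^{2d}\epsilon^{-2})$ drift evaluations on this class. In each fixed dimension, the query complexity is therefore determined up to a constant factor, jointly in accuracy and temperature.
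\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the cost of computing stationary averages of the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\mathrm dX(t)=\Lambda\,a(X(t))\dd t+\sigma(X(t))\dd W(t),\qquad X(t)\in\R^d .
\end{equation}
The process $W$ is a standard Wiener process in $\R^d$, the drift $a$ is dissipative, and $\sigma$ is uniformly elliptic. After a change of time, \eqref{eq:sde} becomes the equation with drift $a$ and noise $\Lambda^{-1/2}\sigma$, so $\Lambda\ge1$ is an inverse temperature. Given a payoff $\varPhi\colon\R^d\to\R$ and a tolerance $\epsilon$, the task is to approximate
\[
\pi(\varPhi)=\int_{\R^d}\varPhi(x)\,\pi(\mathrm dx),
\]
where $\pi$ is the invariant distribution, with mean square error (MSE) of order $\epsilon^2$.

Our starting point is \cite[Theorem~7]{HR}. It treats $\sigma=I$ and dissipative drifts that have bounded derivatives of orders one to three and satisfy a Lipschitz condition on $(Da)a$. The cost obtained there is
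\[
\cO\big(\epsilon^{-2}|\log\epsilon|^{3/2}(\log|\log\epsilon|)^{1/2}\big)
\qquad\text{and}\qquad
\cO\big(\epsilon^{-2}|\log\epsilon|^{5/3+\xi}\big),\quad \xi>0,
\]
for Lipschitz payoffs and, under a density assumption, for indicators of regular sets. The constants depend on the relaxation time of the SDE. For a drift with several wells, which is the basic example without contractivity, this time is exponential in $\Lambda$.

Our main result (Theorem~\ref{thm:cost}) is an estimator with MSE $\cO(\epsilon^2\pi(\varPhi^2))$ that uses, in expectation,
\[
\cO\big(\Lambda^{2d}\epsilon^{-2}\big)\ \text{coefficient evaluations}
\quad\text{and}\quad
\cO\big(\Lambda^{2d}(\epsilon^{-2}+(\log\Lambda)^d)\big)\ \text{operations in total}.
\]
It applies to every $\varPhi\in L^2(\pi)$, to measurable drifts of polynomial growth, and to state-dependent noise. Taking $\Lambda=1$ replaces both bounds of \cite{HR} by $\cO(\epsilon^{-2})$ under weaker hypotheses. For large $\Lambda$, a polynomial takes the place of the relaxation time. Theorem~\ref{thm:lower} shows that the order $\Lambda^{2d}\epsilon^{-2}$ is optimal among all randomized algorithms for this class. Throughout, $d$ is fixed and constants depend on it.

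Multilevel Monte Carlo (MLMC) methods for invariant measures were analysed under contractivity in \cite{GMSVZ,EP}, where the order $\epsilon^{-2}$ is attained. Weighted multilevel averages reach $\epsilon^{-2}|\log\epsilon|$ for smooth problems \cite{PP}. For dissipative drifts, Fang and Giles \cite{FG} introduced the spring coupling and obtained $\epsilon^{-2}|\log\epsilon|^2$, the bound that \cite{HR} improves. Discretization bias can also be removed altogether. An unbiased estimator of cost $\cO(\epsilon^{-2})$ for underdamped Langevin dynamics is given in \cite{RCJ}. Blanchet, Jin and Liu \cite{BJL} simulate elliptic diffusions with $C^1_b$ coefficients exactly, at expected cost linear in the horizon. Thus the exponent $2$ is familiar for a fixed SDE. All of these approaches, however, reach equilibrium by following trajectories until they relax.

Slow relaxation can be bypassed when the density of $\pi$ is known up to normalization. Dinner, Thiede, Van Koten and Weare \cite{DTVW} show that the asymptotic variance of umbrella sampling grows only polynomially at low temperature, and relative error bounds for that method appear in \cite{LSW}. Polynomial query bounds for sampling in fixed dimension are proved in \cite{VCK,HZ}, and \cite{HZ} gives lower bounds that match up to the constant in the exponent. For a non-gradient drift no such density is available. Nonequilibrium umbrella sampling and trajectory stratification \cite{WBD,DMTVW} address this case by an iteration that learns the weights of the strata together with the entrance law of each stratum. These stratified methods are the closest relatives of ours. We know of no earlier matching bounds in $(\Lambda,\epsilon)$ for non-gradient drifts.

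Several ingredients are borrowed. The idea of obtaining the weights of strata from an estimated transition matrix comes from the works just cited. The insensitivity of such weights to small relative errors in the matrix goes back to O'Cinneide \cite{OC}; see also \cite{TVW}. We make the entrance laws explicit by Nummelin splitting \cite{Num}, in the retrospective form of \cite{MTY} and with many small sets as in \cite{KM}. The underlying Markov chain is an auxiliary tool for which we claim no novelty. It comes from a mean value identity of the kind used in walk-in-balls methods \cite{ENS}, and it resembles skew-symmetric schemes \cite{ILVZ}. The lower bound uses Bakhvalov's random signs \cite{Nov} and a lattice version of Osgood's curve of positive area \cite{Osg}.

Two steps produce the sharp order. The first is a Harnack inequality that holds for every realization of the estimated matrix. It yields finite-sample relative error bounds, although most small entries of the matrix are never observed. The second is a drift whose invariant measure changes by order one under a perturbation of uniform size $\Lambda^{-d}$.

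Section~\ref{sec:method} gives the assumptions and the estimator, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:example} contains the algorithm and a double-well example. Open questions are collected in Section~\ref{sec:conclusion}, and the theorems are proved in Section~\ref{sec:proofs}.

\section{Notation and the stratified regenerative method}\label{sec:method}

\subsection{Notation and assumptions}
We write $|x|$ for the Euclidean norm, $\jb{x}=(1+|x|^2)^{1/2}$, and $B(x,r)$ for an open ball. For a measure $\nu$ we put $\nu(g)=\int g\dd\nu$, and for vectors $v(f)=\sum_iv_if_i$. The $L^p$-norm of a random variable is $\|\cdot\|_p$. Fix $K,q\ge1$ and $\alpha,\beta>0$.

\begin{asm}[Growth of the drift]\label{a:growth}
The function $a$ is Borel measurable and $|a(x)|\le K\jb{x}^q$.
\end{asm}

\begin{asm}[Ellipticity]\label{a:ell}
The function $\sigma\colon\R^d\to\R^{d\times d}$ is $C^2$, its partial derivatives of orders one and two are bounded by $K$, and $|z|\le|\sigma(x)z|\le K|z|$ for all $x,z$.
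\end{asm}

\begin{asm}[Dissipativity]\label{a:diss}
For all $x$, we have $x\cdot a(x)\le-\alpha|x|^2+\beta$.
\end{asm}

These assumptions are in force throughout. They hold, with $q=1$, for every SDE considered in \cite{HR}. The letters $c,C$ denote positive constants that depend only on $d,q,K,\alpha,\beta$ and may differ between occurrences. In particular, they do not depend on $\Lambda$, $\epsilon$ or $\varPhi$.

The generator of \eqref{eq:sde} is $\cA=\Lambda a\cdot\nabla+\frac12\tr(\sigma\sigma^\top\nabla^2)$. It is classical that \eqref{eq:sde} has a unique non-explosive weak solution and a unique invariant probability measure $\pi$ \cite{SV,MT}. By Dynkin's formula, $\pi(\cA f)=0$ for $f\in C_c^2(\R^d)$. We set
\[
\varpi(x)=\jb{x}^{-2q},\qquad \mu(\mathrm dx)=\varpi(x)^{-1}\pi(\mathrm dx),
\]
so that $\pi(\varPhi)=\mu(\varpi\varPhi)$ and $\mu(\varpi)=1$.

A \emph{coefficient evaluation} returns $a,\sigma,D\sigma,D^2\sigma$ at one point. For additive noise it is one value of $a$. We use the real number model. Coefficient and payoff evaluations, arithmetic operations, elementary functions, rounding, memory accesses and uniform random numbers each have unit cost.

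\subsection{The stratified regenerative method}
The method uses a small number $\eta>0$ that depends only on $d,q,K$. It has to satisfy finitely many smallness conditions, which appear in Lemmas~\ref{lem:chain} and~\ref{lem:cells} and in the proof of Theorem~\ref{thm:harnack}. Put
\[
\delta(x)=\frac{\eta}{\Lambda\jb{x}^{q}},\qquad S(x)=\delta(x)\sigma(x).
\]
Then $\delta\le\eta$ and $|\nabla\log\delta|\le q$. For small $\eta$ it follows that
\begin{equation}\label{eq:slow}
\delta(y)\le1.1\,\delta(x)\qquad\text{whenever }|x-y|\le2K\eta .
\end{equation}

\medskip\noindent\textsc{The chain.}
Let $\omega$ be the area of the unit sphere, with $\omega=2$ if $d=1$. For $0<|z|<1$ define
\[
\varphi(z)=\frac{1}{\omega|z|^{d-1}},\qquad \psi(z)=\frac2\omega\int_{|z|}^1(1-r)r^{1-d}\dd r ,
\]
and let both functions vanish elsewhere. Fix $x$ and evaluate all coefficients at $x$. With $B_k=S^{-1}\sum_iS_{ik}\partial_iS$, and with $\cA$ applied entrywise, define polynomials in $z$ by
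\[
(c_{ij})=\frac12\sum_{k=1}^d\big[(e_k+B_kz)(e_k+B_kz)^\top-e_ke_k^\top\big],\qquad
(c_i)=\delta^2S^{-1}\big(\Lambda a+(\cA S)z\big).
\]
Taking pointwise derivatives in $z$, set
\[
\varphi_x=\varphi+\sum_{i,j}\partial_{ij}(c_{ij}\psi)-\sum_i\partial_i(c_i\psi)
\]
on $0<|z|<1$, and $\varphi_x=0$ elsewhere. Finally, let
\[
Pg(x)=\int g(x+S(x)z)\varphi_x(z)\dd z,\qquad \Psi g(x)=\int g(x+S(x)z)\psi(z)\dd z .
\]

\begin{lemma}[Invariance]\label{lem:chain}
For small $\eta$, each $\varphi_x$ is a probability density with $|\varphi_x-\varphi|\le\sqrt\eta\,\varphi$, and
\begin{equation}\label{eq:identity}
Pg-g=\delta^2\cA\Psi g,\qquad g\in C^2(\R^d).
\end{equation}
If a finite measure $\mu'$ satisfies $\mu'(\varpi\cA f)=0$ for all $f\in C_c^2(\R^d)$, then $\mu'P=\mu'$.
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\eta$. Put $\tilde g(z)=g(x+S(x)z)$. The chain rule gives
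\[
\delta^2\cA\Psi g(x)=\int\psi\,\Big(\tfrac12\Delta\tilde g+\sum_{i,j}c_{ij}\partial_{ij}\tilde g+\sum_ic_i\partial_i\tilde g\Big)\dd z .
\]
Both $\psi$ and $\nabla\psi$ vanish on the unit sphere, and $\frac12\Delta\psi=\varphi$ on the punctured ball. The outward flux of $\frac12\nabla\psi$ through $\{|z|=r\}$ is $r-1$. Green's formula thus gives $\frac12\int\psi\Delta\tilde g=\int\varphi\tilde g-\tilde g(0)$.

Integrate the other terms by parts on $r<|z|<1$. Since $c_{ij}(0)=0$, the inner boundary terms are $\cO(r|\log r|)$ if $d\ge2$. If $d=1$, they cancel as $r\to0$, because $c_{11}\psi$ is $C^1$ and $c_1\psi$ is continuous across $0$. This proves \eqref{eq:identity}, and the choice $g=1$ gives $\int\varphi_x=1$.

We have $|S^{-1}|\le C/\delta$, $|DS|+|D^2S|\le C\delta$ and $\delta\Lambda|a|\le K\eta$. Hence all coefficients of the polynomials $c_{ij},c_i$ are at most $C\eta$ in modulus. Also $\psi+|\nabla\psi|+|z||\nabla^2\psi|\le C\varphi$. Therefore $|\varphi_x-\varphi|\le C\eta\varphi\le\sqrt\eta\,\varphi$ for small $\eta$. The last assertion follows from \eqref{eq:identity}, since $\Psi$ preserves $C_c^2$ and $\delta^2$ is a constant multiple of $\varpi$.
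\end{proof}

Let $(Y_t)_{t=0,1,\dots}$ be the Markov chain with kernel $P$, and let $p(x,y)$ be its transition density. A step from $x$ has length at most $K\delta(x)$.

\medskip\noindent\textsc{Cells and regeneration.}
The \emph{cells} $Q_i$ are the maximal half-open dyadic cubes $Q$ with $\diam Q\le\eta\inf_Q\delta$. They partition $\R^d$. Let $x_i$ be the centre of $Q_i$, let $\delta_i=\delta(x_i)$, and let $Q_o$ be the cell containing $0$. For $y\in Q_j$ put
\[
\rho(x,y)=\max_{y'\in\overline{Q_j}}|S(x)^{-1}(y'-x)|,\qquad
\up(x,y)=\frac{(1-\sqrt\eta)\,\ind_{\{\rho(x,y)<1\}}}{\omega\,\rho(x,y)^{d-1}|\det S(x)|}.
\]
By Lemma~\ref{lem:chain}, $\up(x,y)\le p(x,y)$ for $y\ne x$. We \emph{mark} a step from $x$ to $y$ with probability $\up(x,y)/p(x,y)$. The function $\up(x,\cdot)$ is constant on cells. Consequently, given the past and given that a step is marked and lands in $Q_j$, the new position is uniform on $Q_j$.

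Let $\cN_i$ be the union of the cells whose centres lie within $\delta_i/2$ of $x_i$, and set
\[
b_i=\frac{1}{2\omega(2K\delta_i)^d},\qquad \kappa=(q+1)d+1 .
\]

\begin{lemma}[Properties of the cells]\label{lem:cells}
For small $\eta$ the following hold.
\begin{enumerate}
\item[(a)] $\eta\delta(x)/4\le\diam Q_i\le\eta\delta(x)$ for $x\in Q_i$, and $\sum_i\jb{x_i}^{-\kappa}\le C\Lambda^d$.
\item[(b)] From any point, a step is unmarked with probability at most $\gamma=\gamma(d,\eta)\le1/2$, and $\gamma\to0$ as $\eta\to0$.
\item[(c)] $B(x_i,0.4\,\delta_i)\subset\cN_i$, and $\up(x,y)\ge b_i$ for $x\in Q_i$ and $y\in\cN_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The parent of $Q_i$ violates the defining inequality. With \eqref{eq:slow} this gives $2\diam Q_i\ge\eta\delta(x)/2$. The sum in (a) is therefore at most $C\Lambda^d\int\jb{x}^{qd-\kappa}\dd x\le C\Lambda^d$.

For $|z|<1$, part (a) and \eqref{eq:slow} give $\rho(x,x+S(x)z)\le|z|+2\eta$. Hence
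\[
\int\up(x,y)\dd y\ge(1-\sqrt\eta)\int_0^{1-2\eta}\Big(\frac{r}{r+2\eta}\Big)^{d-1}\dd r ,
\]
which proves (b). The inclusion in (c) also follows from (a) and \eqref{eq:slow}. For $x\in Q_i$ and $y\in\cN_i$ we have $\rho(x,y)\le(\frac12+3\eta)\delta_i/\delta(x)<1$ and $|\det S(x)|\le(2K\delta_i)^d$. This gives $\up(x,y)\ge b_i$.
\end{proof}

We write $\Prob_i,\E_i$ when $Y_0$ is uniform on $Q_i$, and $\Prob_x,\E_x$ when $Y_0=x$. Let $\zeta\ge1$ be the arrival time of the first marked step, so that $\Prob_i(\zeta>t)\le\gamma^t$. We call $Y_0,\dots,Y_\zeta$ a \emph{cycle} and define
\[
A(g)=\sum_{t=0}^{\zeta-1}g(Y_t),\qquad \Gamma_i(g)=\E_i[A(g)].
\]

\medskip\noindent\textsc{The weights.}
Let $0<\epsilon\le1/2$. With a constant $C_R$ from Theorem~\ref{thm:stability}, put
\[
R=\Big\lceil C_R\big(1+\Lambda^{-1}|\log\epsilon|\big)^{1/2}\Big\rceil,\qquad D=[-R,R)^d .
\]
The box $D$ is a union of cells. Let $\mathcal I$ be the set of their indices and $n=|\mathcal I|$. Define the label $\ell(y)=j$ if $y\in Q_j\subset D$, and $\ell(y)=o$ if $y\notin D$. For a cycle put $J=\ell(Y_\zeta)$, and for $i,k\in\mathcal I$ let
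\[
M_{ik}=\Prob_i(J=k),\qquad M^0_{ik}=b_i\vol\{y\in\cN_i:\ell(y)=k\}.
\]
The matrix $M^0$ is explicit. It is irreducible, because $\cN_i$ contains all cells that touch $Q_i$. Attach to a cycle started in $Q_i$ the factor
\[
w=1-\ind_{\{\zeta=1,\;Y_1\in\cN_i\}}\frac{b_i}{\up(Y_0,Y_1)}\in[0,1].
\]
Since a marked first step has density $\up(Y_0,\cdot)$, we get $\E_i[w\ind_{\{J=k\}}]=M_{ik}-M^0_{ik}$. Using independent cycles, we estimate $M$ without bias by
\begin{equation}\label{eq:Mhat}
\hM_{ik}=M^0_{ik}+\frac1{N_i}\sum_{l=1}^{N_i}w_{i,l}\ind_{\{J_{i,l}=k\}},\qquad
N_i=\big\lceil\Lambda^d\epsilon^{-2}\jb{x_i}^{-\kappa}\big\rceil .
\end{equation}

Call a matrix $M'$ \emph{admissible} if $M'\ge M^0$ entrywise and its row sums are at most $2$. Both $M$ and every realization of $\hM$ are admissible. The \emph{balance vector} of $M'$ is the unique probability vector $v'$ satisfying
\begin{equation}\label{eq:balance}
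\sum_iv'_iM'_{ik}=v'_k\sum_lM'_{kl},\qquad k\in\mathcal I .
\end{equation}
It is the stationary law of the continuous-time chain with rates $M'$, and it is strictly positive. Let $v$ and $\hv$ be the balance vectors of $M$ and $\hM$.

\medskip\noindent\textsc{The estimator.}
Given $\hv$, run $\lceil\epsilon^{-2}\rceil$ new independent cycles, with starting cells drawn from $\hv$. Let $\bar A(g)$ be the average of $A(g)$ over these cycles. With the constant $C_\mu$ from Theorem~\ref{thm:stability}, define
\begin{equation}\label{eq:estimator}
\widehat\varPhi=\frac{\bar A(\varpi\varPhi)}{\max\{\bar A(\varpi),\,1/C_\mu\}} .
\end{equation}

\section{Theoretical results}\label{sec:results}

We first relate $v$ to the invariant measure. We then control the error in $\hv$, and finally state the two complexity bounds. All proofs are in Section~\ref{sec:proofs}.

Let $\tau\ge1$ be the first time at which a marked step lands in $Q_o$, and let $\Theta(x)=\E_x[\tau]$.

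\begin{thm}[Stability and truncation]\label{thm:stability}
There are constants $C_\mu,C_R$, depending only on $d,q,K,\alpha,\beta$, such that the following hold.
\begin{enumerate}
\item[(a)] $1\le\mu(1)\le C_\mu$, and $\int_{|x|\ge r}\Theta^2\dd\mu\le e^{\Lambda(C-cr^2)}$ for all $r\ge0$.
\item[(b)] Up to a factor, $\mu$ is the only finite invariant measure of $P$. For some $\theta>0$ it satisfies $\mu(g)=\theta\,\E_o\big[\sum_{t<\tau}g(Y_t)\big]$.
\item[(c)] There is $Z\in[1/4,C_\mu]$ such that, with $m=Zv$, the measure $\mu_D=\sum_{i\in\mathcal I}m_i\Gamma_i$ satisfies $\mu_D\le\mu$ and $\mu(1)-\mu_D(1)\le\epsilon^2$.
\end{enumerate}
\end{thm}

A cycle can be arbitrarily long. Thus $M$ has very small entries that \eqref{eq:Mhat} does not resolve. In a metastable system, such rare jumps could in principle dominate the passage between wells. The next inequality excludes this.

\begin{thm}[Harnack inequality along a cycle]\label{thm:harnack}
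Let $i\in\mathcal I$, and let $h\colon\mathcal I\to[0,\infty)$ satisfy $2h_k\ge(M^0h)_k$ for all $k\ne i$. Then
\[
\E_i\big[h_J^8\big]^{1/8}\le C\,(M^0h)_i .
\]
\end{thm}

The hypothesis involves only $M^0$, so the inequality applies whatever the sampling errors in the other rows may be. This lets us replace the rows of $M$ by those of $\hM$ one at a time.

\begin{thm}[Relative error of the weights]\label{thm:relative}
Let $V=\sum_{i\in\mathcal I}1/N_i$. For all $j\in\mathcal I$ and $p\in\{1,2,3,4\}$,
\[
\big|\E\big[(\hv_j/v_j)^p\big]-1\big|\le e^{CV}-1 .
\]
\end{thm}

No spectral gap enters this bound, and it covers cells of exponentially small weight. Used alone, it would lose powers of $|\log\epsilon|$, because $D$ grows as $\epsilon\to0$. The following theorem removes that loss.

\begin{thm}[Error of weighted averages]\label{thm:average}
Let $g\in L^2(\mu)$ and $f_i=\Gamma_i(g)$. Then
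\[
\|\hv(f)-v(f)\|_2\le C\epsilon\,\|g\|_{L^2(\mu)} .
\]
\end{thm}

We can now state the main result.

\begin{thm}[Computational complexity]\label{thm:cost}
Under Assumptions~\ref{a:growth}--\ref{a:diss}, for all $\Lambda\ge1$, $0<\epsilon\le1/2$ and $\varPhi\in L^2(\pi)$, the estimator \eqref{eq:estimator} satisfies
\[
\E\big[(\widehat\varPhi-\pi(\varPhi))^2\big]\le C\epsilon^2\,\pi(\varPhi^2).
\]
In expectation, it uses at most $C\Lambda^{2d}\epsilon^{-2}$ coefficient evaluations and at most $C\epsilon^{-2}$ payoff evaluations. Its expected total cost is at most
\[
C\Lambda^{2d}\big(\epsilon^{-2}+(\log\Lambda)^d\big).
\]
\end{thm}

For bounded or Lipschitz payoffs, $\pi(\varPhi^2)$ is bounded uniformly in $\Lambda$, because $\pi(\jb{\cdot}^2)\le\mu(1)\le C_\mu$. Rescaling $\epsilon$ by a constant then gives MSE at most $\epsilon^2$.

\begin{rem}
The parameter $\Lambda$ is implicit in the setting of \cite{HR}. Suppose $\mathrm dX=a(X)\dd t+\mathrm dW$, where $a$ satisfies Assumption~\ref{a:diss} with a large $\beta$ and $|a(x)|\le K(\beta+|x|^2)^{1/2}$. Then $\beta^{-1/2}X(\beta t)$ solves \eqref{eq:sde} with $\Lambda=\beta$ and drift $\beta^{-1/2}a(\beta^{1/2}\,\cdot)$. The constants of this drift do not involve $\beta$. Hence $\cO(\beta^{2d}\epsilon^{-2})$ evaluations suffice.
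\end{rem}

For the converse, take $\sigma=I$. Let $\mathcal D$ be the class of Borel drifts with $|a(x)+x|\le3$ for all $x$. These satisfy our assumptions with $q=1$, $K=4$, $\alpha=1/2$ and $\beta=9/2$. An algorithm may be randomized, may evaluate $a$ at adaptively chosen points, and may perform any other computation for free.

\begin{thm}[Matching lower bound]\label{thm:lower}
There are $c,\epsilon_0,\Lambda_0>0$, depending only on $d$, with the following property. For every $\Lambda\ge\Lambda_0$ there is a finite union of cubes $G$ such that, for all $0<\epsilon\le\epsilon_0$, any algorithm that approximates $\pi(G)$ with MSE at most $\epsilon^2$ for every $a\in\mathcal D$ uses, for some $a\in\mathcal D$, at least
\[
c\,\Lambda^{2d}\epsilon^{-2}
\]
evaluations of $a$ in expectation.
\end{thm}

The number of coefficient evaluations in Theorem~\ref{thm:cost} is therefore optimal up to a constant. The total cost is optimal as well when $\epsilon\le(\log\Lambda)^{-d/2}$.

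\section{Implementation and an example}\label{sec:example}

\subsection{The algorithm}
The method needs the constants in Assumptions~\ref{a:growth}--\ref{a:diss}, but no estimate of an ergodic rate.
\begin{enumerate}
\item List the cells in $D$ and compute $M^0$.
\item Run $N_i$ cycles from each cell and form $\hM$ by \eqref{eq:Mhat}. In each step, draw $z\sim\varphi_x$ by rejection from $\varphi$, move to $x+S(x)z$, and decide on the mark. A sample from $\varphi$ is a uniform direction times a uniform radius in $(0,1)$.
\item Solve \eqref{eq:balance} for $\hv$.
\item Run $\lceil\epsilon^{-2}\rceil$ cycles from cells drawn from $\hv$, and return \eqref{eq:estimator}.
\end{enumerate}
Only step 4 involves the payoff. The total cost in Theorem~\ref{thm:cost} uses conjugate gradients in exact arithmetic for step 3. In floating-point arithmetic, the subtraction-free elimination of \cite{GTH} is the natural choice. It takes $\cO(n^3)$ operations, which gives a total of $\cO(\Lambda^{2d}\epsilon^{-2}+\Lambda^{3d})$.

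\subsection{1D double-well potential -- discontinuous payoff}
Let $\sigma=1$, $a(x)=2\tanh x-x$, $X(0)=1$ and $\varPhi=\ind_{[0,\infty)}$. The drift $\Lambda a$ is of the type treated in \cite{HR}, and $\pi(\varPhi)=1/2$ by symmetry.

Choose a smooth $\chi\ge0$ equal to $1$ on $(-\infty,3/4]$ and to $0$ on $[1,\infty)$. Put $f(x)=\chi(x)e^{-\Lambda(x-1/2)/2}$. Since $a\ge1/4$ on $[1/2,3/4]$, we have $\cA f\le0$ there. On $[3/4,\infty)$ we have $\cA f\le C\Lambda^2e^{-\Lambda/8}$. Dynkin's formula, stopped when $X$ reaches $1/2$, gives
\[
\Prob(X(T)<0)\le CT\Lambda^2e^{-\Lambda/8}.
\]
So $|\E[\varPhi(X(T))]-\pi(\varPhi)|\le1/4$ forces $T\ge c\Lambda^{-2}e^{\Lambda/8}$. A method that approximates $\E[\varPhi(X(T))]$ needs this horizon even if it simulates the SDE exactly. For the same problem, Theorem~\ref{thm:cost} gives total cost $\cO(\Lambda^2\epsilon^{-2})$.

\section{Conclusion and future scope}\label{sec:conclusion}

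For dissipative elliptic SDE with measurable drift in fixed dimension, the number of drift evaluations needed for a stationary expectation is of exact order $\Lambda^{2d}\epsilon^{-2}$. One factor $\Lambda^d$ counts the cells. The other arises because the sampling errors of all cells can contribute to the answer.

Our results concern orders of complexity. The constants have not been optimized, they grow rapidly with $d$, and we report no numerical experiments. The lower bound uses discontinuous non-gradient drifts, so we claim no optimality on smooth or gradient subclasses. The sharp joint dependence on $\Lambda$ and $\epsilon$ for $C^k$ drifts is left open. We also do not know whether the term $(\log\Lambda)^d$, which comes from the linear solve, can be removed from the total cost in every dimension.

\section{Theoretical proofs}\label{sec:proofs}

\subsection*{Proof of Theorem~\ref{thm:stability}}
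(a) Let $s=\alpha/(2K^2)$ and $F(x)=e^{s\Lambda|x|^2}$. Then
\[
\cA F\le s\Lambda^2\big(2\beta+dK^2-\alpha|x|^2\big)F\le s\Lambda^2\big(e^{C\Lambda}-F\big).
\]
It\^o's formula and localization give $\E[F(X(t))\mid X(0)=x]\le e^{-s\Lambda^2t}F(x)+e^{C\Lambda}$. By invariance, $\pi(F\wedge N)\le\pi\big((e^{-s\Lambda^2t}F+e^{C\Lambda})\wedge N\big)$. Letting $t\to\infty$ and then $N\to\infty$, we obtain
\begin{equation}\label{eq:gauss}
\int e^{s\Lambda|x|^2}\dd\pi\le e^{C\Lambda}.
\end{equation}
Jensen's inequality gives $\int e^{s|x|^2}\dd\pi\le C$, and hence $1\le\mu(1)\le C_\mu$.

Apply \eqref{eq:identity} to linear functions. Since $\psi$ is even, the mean increment of the chain at $x$ is $\delta(x)^2\Lambda a(x)\int\psi$. For $F_1=\jb{\cdot}^{2q}$, Taylor's formula and Assumption~\ref{a:diss} then give
\begin{equation}\label{eq:drift}
PF_1(x)-F_1(x)\le\Lambda\delta(x)^2\jb{x}^{2q-2}\big(C-c\jb{x}^2\big)
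\le\Lambda^{-1}\big(C\ind_{\{|x|\le r_1\}}-c\big)
\end{equation}
for a constant $r_1$.

Let $x\in Q_i$ with $|x|\le r_1$. By Lemma~\ref{lem:cells}(a),(c), a marked landing in any prescribed cell of $\cN_i$ has probability at least $c$. If $|x|\le\delta(x)/4$, then $Q_o\subset\cN_i$. Otherwise the cell containing $x-\frac14\delta(x)x/|x|$ lies in $\cN_i$, and landing there reduces $|x|$ by at least $\delta(x)/8\ge c/\Lambda$. Hence $\Prob_x(\tau\le C\Lambda)\ge e^{-C\Lambda}$ for $|x|\le r_1$.

It follows that, from any starting point, the expected number of visits to $\{|x|\le r_1\}$ before $\tau$ is at most $e^{C\Lambda}$. Summing \eqref{eq:drift} up to $\tau\wedge t$ and letting $t\to\infty$ yields $\Theta(x)\le e^{C\Lambda}\jb{x}^{2q}$. Together with \eqref{eq:gauss}, this proves (a).

(b) By Lemma~\ref{lem:chain}, $\mu$ is invariant. Write $P=P'+s_o\otimes\nu_o$, where $\nu_o$ is uniform on $Q_o$ and $s_o(x)$ is the probability of a marked landing in $Q_o$. Any finite invariant measure $\mu'$ satisfies
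\[
\mu'=\mu'(P')^t+\mu'(s_o)\sum_{u<t}\nu_o(P')^u .
\]
The first term has mass $\int\Prob_x(\tau>t)\,\mu'(\mathrm dx)$, which tends to $0$. This proves (b).

(c) Let $\tau'\le\tau$ be the first time at which a marked step lands at a point with label $o$. Up to $\tau'$, the labels at marked times form a Markov chain with matrix $M$. Let $m_i$ be $\theta$ times the $\Prob_o$-expected number of cycles that start in $Q_i$ before $\tau'$. Expected occupation numbers of an excursion from $o$ form an invariant vector. Thus $m=Zv$ with $Z=\sum_im_i$. Splitting the excursion into cycles gives
\begin{equation}\label{eq:muD}
\mu_D(g)=\theta\,\E_o\Big[\sum_{t<\tau'}g(Y_t)\Big],
\end{equation}
so $\mu_D\le\mu$. On $\{\tau'<\tau\}$ we have $Y_{\tau'}\notin D$. By the strong Markov property and parts (b) and (a),
\[
\mu(1)-\mu_D(1)=\theta\,\E_o\big[\ind_{\{\tau'<\tau\}}\Theta(Y_{\tau'})\big]
\le\int_{D^c}\Theta\dd\mu\le e^{\Lambda(C-cR^2)} .
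\]
This is at most $\epsilon^2$ if $C_R$ is large. Finally, $1\le\Gamma_i(1)\le2$ gives $Z\le\mu_D(1)\le2Z$. Since $3/4\le\mu_D(1)\le C_\mu$, we get $Z\in[1/4,C_\mu]$. \qed

\subsection*{Proof of Theorem~\ref{thm:harnack}}
The constants $c_1,H_0,H$ below depend only on $d$ and $K$. It is essential that they do not depend on $\eta$. For $x\in\overline D$ put
\[
B_x=B(x,\delta(x)/8),\qquad \bar h(x)=\delta(x)^{-d}\int_{B_x}h_{\ell(y)}\dd y .
\]

\emph{Step 1: nearby points.}
Let $x,x'\in\overline D$ with $|x-x'|\le\delta(x)/16$, and let $Q_k\subset D$ meet $B_x$. By \eqref{eq:slow}, every point of $B_{x'}$ lies within $\big(\eta+1.1(\frac18+\frac1{16}+\frac18)\big)\delta_k<0.4\,\delta_k$ of $x_k$. Therefore $B_{x'}\subset\cN_k$, and
\begin{equation}\label{eq:local}
(M^0h)_k=b_k\int_{\cN_k}h_{\ell(y)}\dd y\ge c_1\bar h(x'),\qquad c_1=\frac{1}{2\omega(4K)^d}.
\end{equation}
By hypothesis, $h_{\ell(y)}\ge\frac12c_1\bar h(x')$ for all $y\in(B_x\cap D)\setminus Q_i$. We have $\vol(B_x\cap D)\ge2^{-d}\vol B_x$ and $\vol(B_x\cap Q_i)\le(1.1\,\eta\delta(x))^d$. For small $\eta$, the set $(B_x\cap D)\setminus Q_i$ thus fills at least a fraction $2^{-d-1}$ of $B_x$. Integrating over it gives
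\begin{equation}\label{eq:near}
\bar h(x')\le H_0\,\bar h(x)
\end{equation}
with some $H_0\ge1$.

\emph{Step 2: along the cycle.}
Let $\Pi$ be the Euclidean projection onto $\overline D$. It is $1$-Lipschitz and $|\Pi y|\le|y|$, so
\[
|\Pi Y_{t+1}-\Pi Y_t|\le K\delta(Y_t)\le K\delta(\Pi Y_t).
\]
Cut the segment between these two points into $\lceil32K\rceil$ equal pieces. By \eqref{eq:slow}, inequality \eqref{eq:near} applies to each piece. With $H=H_0^{\lceil32K\rceil}$ we obtain
\[
\bar h(\Pi Y_\zeta)\le H^\zeta\,\bar h(Y_0)\le c_1^{-1}H^\zeta(M^0h)_i .
\]
The last inequality is \eqref{eq:local} with $k=i$ and $x=x'=Y_0$.

\emph{Step 3: the endpoint.}
Fix $\eta$ so small that $\gamma H^8\le1/2$, which is possible by Lemma~\ref{lem:cells}(b). Then $\E_i[H^{8\zeta}]\le2H^8$. If $Y_\zeta\in D$, then $B_{Y_\zeta}$ contains $Q_J$, whose volume is at least $c\,\delta(Y_\zeta)^d$. If $Y_\zeta\notin D$, then $J=o$ and $\Pi Y_\zeta\in\partial D$. In that case at least half of $B_{\Pi Y_\zeta}$ lies outside $D$ and has label $o$. In both cases $h_J\le C\bar h(\Pi Y_\zeta)$, and the theorem follows from Step 2. \qed

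\subsection*{Proof of Theorem~\ref{thm:relative}}
Let $M'$ be admissible with balance vector $v'$, and let $i\in\mathcal I$ and $f\in\R^{\mathcal I}$. The \emph{potential of $f$ with target $i$} is the unique solution $h$ of
\[
h_i=0,\qquad \sum_lM'_{kl}(h_k-h_l)=f_k\quad(k\ne i).
\]
It is the expected integral of $f$ until the chain with rates $M'$ hits $i$. It does not depend on row $i$ of $M'$. By \eqref{eq:balance}, $\sum_kv'_k\sum_lM'_{kl}(h_k-h_l)=0$. This is Kac's formula
\begin{equation}\label{eq:kac}
v'(f)=v'_i\big(f_i+(M'h)_i\big).
\end{equation}
If $f\ge0$, then $h\ge0$, and $2h_k\ge h_k\sum_lM'_{kl}\ge(M'h)_k\ge(M^0h)_k$ for $k\ne i$. So Theorem~\ref{thm:harnack} applies to $h$.

Number the cells in $D$ by $1,\dots,n$. Let $M^{(i)}$ have the first $i$ rows of $\hM$ and the remaining rows of $M$. It is admissible. Let $F_i$ be the $j$th entry of its balance vector, so that $F_0=v_j$ and $F_n=\hv_j$.

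Condition on the first $i-1$ rows of $\hM$. Let $h$ and $h'$ be the potentials with target $i$ of $f=\ind_{\{j\}}$ and $f'=1$. They are the same for $M^{(i-1)}$ and $M^{(i)}$, and they are fixed by the conditioning. Dividing \eqref{eq:kac} for $f$ by \eqref{eq:kac} for $f'$ gives
\[
F_i=F_{i-1}\,\frac{1+\xi}{1+\xi'},\qquad
\xi=\frac{((\hM-M)h)_i}{f_i+(Mh)_i},\qquad
\xi'=\frac{((\hM-M)h')_i}{1+(Mh')_i}.
\]
The denominators are positive by \eqref{eq:kac}.

The variable $\xi$ is the centred average of $N_i$ independent copies of $wh_J/(f_i+(Mh)_i)$. By Theorem~\ref{thm:harnack} and $M^0\le M$, each copy has $L^8$-norm at most $C$. Conditionally, therefore,
\[
\E[\xi]=0,\qquad \|\xi\|_8\le C,\qquad \|\xi\|_4\le CN_i^{-1/2}.
\]
Theorem~\ref{thm:harnack} also gives $(Mh)_i\le C(M^0h)_i$. Since $\hM\ge M^0$, it follows that $1+\xi\ge c$ for every realization. The same statements hold for $\xi'$. By Taylor's formula,
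\[
\Big|\Big(\frac{1+\xi}{1+\xi'}\Big)^p-1-p\xi+p\xi'\Big|\le C(1+|\xi|)^4(\xi^2+\xi'^2).
\]
By the Cauchy--Schwarz inequality, the right side has conditional mean at most $C/N_i$. Hence
\[
\big|\E[F_i^p]-\E[F_{i-1}^p]\big|\le\frac{C}{N_i}\,\E[F_{i-1}^p].
\]
By induction, $|\E[F_n^p]/F_0^p-1|\le\prod_i(1+C/N_i)-1\le e^{CV}-1$. \qed

\subsection*{Proof of Theorem~\ref{thm:average}}
Assume $\|g\|_{L^2(\mu)}=1$. By Theorem~\ref{thm:stability}, $v(|f|)\le\mu(|g|)/Z\le C$. Lemma~\ref{lem:cells}(a) and $\jb{x_i}\le CR$ on $\mathcal I$ give
\begin{equation}\label{eq:nV}
n\le C\Lambda^dR^\kappa,\qquad V\le CR^{2\kappa}\epsilon^2\le C .
\end{equation}
Expanding the powers and using Theorem~\ref{thm:relative}, we obtain
\begin{equation}\label{eq:moments}
\E[\hv_j]\le Cv_j,\qquad \E\big[(\hv_j/v_j-1)^2\big]+\E\big[(\hv_j/v_j-1)^4\big]\le CV .
\end{equation}

If $|\log\epsilon|\le\Lambda$, then $R\le C$ and $V\le C\epsilon^2$. Minkowski's inequality gives $\|\hv(f)-v(f)\|_2\le C\sqrt V\,v(|f|)\le C\epsilon$, as required.

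From now on let $|\log\epsilon|>\Lambda$. By \eqref{eq:nV}, both $n$ and $\epsilon^{-2}V$ are at most $C|\log\epsilon|^C$. In particular,
\begin{equation}\label{eq:n2V}
n^2V\le C .
\end{equation}

\emph{Step 1: an exact error formula.}
Put $\bar f=f-v(f)$ and $g_1=|g|+|v(f)|$. Then $|\bar f_i|\le\Gamma_i(g_1)$ and $\mu(g_1^2)\le C$. All potentials below refer to $M$. Let $u$ be the potential of $\bar f$ with target $o$. Since $v(\bar f)=0$, formula \eqref{eq:kac} shows that $u-Mu=\bar f$ holds at $o$ as well. Define
\[
\Xi_i=\sum_k(\hM_{ik}-M_{ik})(u_k-u_i),\qquad s_i=m_i\,\E_i\big[|u_J-u_i|^4\big]^{1/4}.
\]
The $\Xi_i$ are independent and centred, and $\|v_i\Xi_i\|_4\le Cs_iN_i^{-1/2}$. The balance equations for $\hv$ give $\sum_i\hv_i\sum_k\hM_{ik}(u_k-u_i)=0$. Therefore
\[
\hv(f)-v(f)=\sum_i\hv_i\Xi_i=\sum_iv_i\Xi_i+\sum_i\Big(\frac{\hv_i}{v_i}-1\Big)v_i\Xi_i .
\]
We use independence for the first sum. For the second we use H\"older's inequality, \eqref{eq:moments} and the Cauchy--Schwarz inequality. With \eqref{eq:n2V}, this gives
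\begin{equation}\label{eq:sens}
\|\hv(f)-v(f)\|_2\le C\big(1+V^{1/4}n^{1/2}\big)\Big(\sum_i\frac{s_i^2}{N_i}\Big)^{1/2}
\le C\Big(\sum_i\frac{s_i^2}{N_i}\Big)^{1/2}.
\end{equation}

\emph{Step 2: a uniform bound.}
The vector $u-u_i$ is the potential of $\bar f$ with target $i$. So $|u-u_i|\le h$, where $h$ is the potential of $|\bar f|$ with target $i$. By Theorem~\ref{thm:harnack} and \eqref{eq:kac},
\begin{equation}\label{eq:L8}
m_i\,\E_i\big[|u_J-u_i|^8\big]^{1/8}\le Cm_i(Mh)_i\le Cm(|\bar f|)\le C .
\end{equation}

\emph{Step 3: distant cells.}
Let $i\ne o$. With $\tau'$ as in \eqref{eq:muD}, put $\cG_i(\cdot)=\E_i[\sum_{t<\tau'}\ind_{\{Y_t\in\cdot\}}]$ and $\Theta_i=\E_i[\tau]$. Let $U$ be the potential of $|\bar f|$ with target $o$. Then $|u|\le U$ and $(MU)_i\le U_i\le\cG_i(g_1)$. Hence
\[
\E_i|u_J-u_i|\le2\,\cG_i(g_1).
\]
Let $p_i$ be the $\Prob_o$-probability that a cycle starts in $Q_i$ before $\tau'$. Regeneration at the first such time gives $m_i\le\theta p_i\Theta_i$ and, by \eqref{eq:muD}, $\theta p_i\cG_i\le\mu$. Thus $m_i\cG_i\le\Theta_i\mu$. Since $\cG_i(1)\le\Theta_i$, the Cauchy--Schwarz inequality yields
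\[
\big(m_i\cG_i(g_1)\big)^2\le m_i\cG_i(1)\cdot m_i\cG_i(g_1^2)\le Cm_i\Theta_i^2 .
\]
The measure $\Gamma_i$ dominates the uniform law on $Q_i$, and $m_i\Gamma_i\le\mu$. So Jensen's inequality gives $m_i\Theta_i^2\le\int_{Q_i}\Theta^2\dd\mu$. By Theorem~\ref{thm:stability}(a),
\begin{equation}\label{eq:L1}
m_i\,\E_i|u_J-u_i|\le e^{\Lambda(C-c|x_i|^2)} .
\end{equation}

\emph{Step 4: summation.}
Combine \eqref{eq:L8} and \eqref{eq:L1} by means of $\|\cdot\|_4\le\|\cdot\|_1^{1/7}\|\cdot\|_8^{6/7}$. Since $\Lambda\ge1$,
\[
s_i\le C\min\big\{1,e^{\Lambda(C-c|x_i|^2)}\big\}\le Ce^{-c|x_i|^2}\le C\jb{x_i}^{-\kappa}.
\]
For $i=o$ the final bound follows from \eqref{eq:L8} alone. Hence
\[
\sum_i\frac{s_i^2}{N_i}\le C\epsilon^2\Lambda^{-d}\sum_i\jb{x_i}^{-\kappa}\le C\epsilon^2 ,
\]
and \eqref{eq:sens} completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:cost}}
\emph{Error.}
Let $g\in L^2(\mu)$, and let $\bar P\le P$ be the kernel of the unmarked steps. We have $(\bar Pg)^2\le\gamma P(g^2)$ and $\mu P=\mu$. So $\bar P$ has norm at most $\sqrt\gamma$ on $L^2(\mu)$. Expanding the square and using the Markov property gives
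\[
\sum_im_i\,\E_i[A(g)^2]\le2\sum_{t\ge0}\mu_D\big(|g|\,\bar P^t|g|\big)\le2\sum_{t\ge0}\gamma^{t/2}\mu(g^2)\le C\mu(g^2).
\]
By \eqref{eq:moments}, $\E[\hv_i]\le Cm_i$. Hence the conditional variance of $\bar A(g)$ given $\hv$ has expectation at most $C\epsilon^2\mu(g^2)$.

The conditional mean of $\bar A(g)$ is $\hv(f)$, where $f_i=\Gamma_i(g)$. Moreover $v(f)=\mu_D(g)/Z$. The Cauchy--Schwarz inequality for the measure $\mu-\mu_D$ gives $|\mu(g)-\mu_D(g)|\le\epsilon\|g\|_{L^2(\mu)}$. With Theorem~\ref{thm:average}, we conclude that
\begin{equation}\label{eq:Abar}
\|\bar A(g)-\mu(g)/Z\|_2\le C\epsilon\,\|g\|_{L^2(\mu)} .
\end{equation}
Let $\mathsf D$ be the denominator in \eqref{eq:estimator}. Since $1/Z\ge1/C_\mu$, we have $|\mathsf D-1/Z|\le|\bar A(\varpi)-1/Z|$. Therefore
\[
|\widehat\varPhi-\pi(\varPhi)|\le C_\mu\Big(\big|\bar A(\varpi\varPhi)-\pi(\varPhi)/Z\big|+|\pi(\varPhi)|\,\big|\bar A(\varpi)-1/Z\big|\Big).
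\]
Apply \eqref{eq:Abar} to $\varpi\varPhi$ and to $\varpi$. Since $\mu(\varpi^2\varPhi^2)\le\pi(\varPhi^2)$ and $\mu(\varpi^2)\le1$, the MSE bound follows.

\emph{Evaluations.}
A cycle has at most two steps on average, and each step uses one coefficient evaluation. By Lemma~\ref{lem:cells}(a) and \eqref{eq:nV},
\[
\sum_{i\in\mathcal I}N_i\le n+C\Lambda^{2d}\epsilon^{-2}\le C\Lambda^{2d}\epsilon^{-2}.
\]
The payoff is evaluated only in the last $\lceil\epsilon^{-2}\rceil$ cycles.

\emph{Other operations.}
Each step has expected cost at most $C$. Indeed, $\varphi_x\le2\varphi$ and $\psi$ is elementary. The extrema that define the cells and $\rho$ are attained at vertices. By Lemma~\ref{lem:cells}(a), at most three dyadic sizes must be tested to find the cell of a point. Its index is read from a table over the finest dyadic grid needed in $D$, which has at most $C\Lambda^dR^\kappa$ entries. Setting up this table, the matrices, and an alias table for sampling from $\hv$ costs at most $C(\Lambda^dR^\kappa)^2\le C\Lambda^{2d}\epsilon^{-2}$.

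It remains to solve \eqref{eq:balance}. If $|\log\epsilon|>\Lambda$, elimination costs $Cn^3\le C|\log\epsilon|^C\le C\epsilon^{-2}$. Otherwise $R\le C$, so $n\le C\Lambda^d$ and all cells in $D$ have side at least $c/\Lambda$. Let $\zeta_i^*$ be the greatest length among the $N_i$ cycles from $Q_i$. Steps have length at most $C/\Lambda$, so row $i$ of $\hM$ has at most $C(\zeta_i^*)^d$ nonzero entries. The geometric tail of $\zeta$ gives
\[
\E[(\zeta_i^*)^d]\le C(1+\log N_i)^d\le C\big(\epsilon^{-2}+(\log\Lambda)^d\big).
\]
Fixing the unknown at $o$ and deleting the equation at $o$ leaves a nonsingular system. In exact arithmetic, conjugate gradients on its normal equations terminate within $n$ iterations \cite{HS}. Each iteration costs a constant times the number of nonzero entries. The expected cost of the solve is thus at most $C\Lambda^{2d}(\epsilon^{-2}+(\log\Lambda)^d)$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
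We confine the diffusion to a corridor of width about $1/\Lambda$ that fills a fixed fraction of the unit ball. The walls must be thicker between parts of the corridor that are further apart along it. The following path achieves this while losing only a constant factor of volume. In this proof, constants depend only on $d$, and auxiliary letters are reused with new meanings.

\begin{lemma}[A space-filling path with gaps]\label{lem:path}
There is $C_0=C_0(d)\ge1$ such that, for every integer $k\ge1$, there is a self-avoiding nearest-neighbour path $z_1,\dots,z_N$ in $\mathbb Z^d\cap[0,2^{k+1})^d$ with $N\ge2^{kd}$ and
\[
|i-j|\le\exp\big(C_0(1+|z_i-z_j|)\big)\qquad\text{for all }i,j .
\]
\end{lemma}

\begin{proof}
The Hilbert ordering \cite{Butz} is a nearest-neighbour path that visits each point of $\{0,\dots,2^k-1\}^d$ once and traverses each dyadic block in one uninterrupted stretch. Let $2^{\nu(j)}$ be the largest power of two dividing $j$, and put
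\[
\phi(u)=\sum_{j=1}^u(1+\nu(j))\le2u .
\]
Apply $\phi$ to each coordinate. Every edge becomes an axis-parallel segment, which we subdivide into unit steps. The resulting path is self-avoiding and has at least $2^{kd}$ points.

Vertices in different dyadic blocks of side $2^l$ have images at distance at least $l+1$. Also, the image of the stretch through one such block has at most $2^{(l+1)d}$ points, because its side is $\phi(2^l-1)<2^{l+1}$.

If $z_i$ and $z_j$ lie on one segment, then $|i-j|=|z_i-z_j|$. Otherwise let them lie on segments $s\ne s'$. Put $w=\lceil|z_i-z_j|\rceil$, and consider blocks of side $2^{3w}$.

Suppose $s$ and $s'$ are parallel and have the same projection onto their common axis. Their lower endpoints are within $w$ of each other, so they come from one block. The same holds for their upper endpoints. Two distinct blocks are joined by at most one edge of the Hilbert path. Hence all four endpoints come from one block, and $|i-j|\le2^{(3w+1)d}$.

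In every other case, the coordinate of $z_j$ along the axis of $s$ is not interior to the projection of $s$. So $z_i$ is within $w$ of an endpoint of $s$. Likewise $z_j$ is within $w$ of an endpoint of $s'$. These endpoints are within $3w$ of each other and hence come from one block. Therefore $|i-j|\le2w+2^{(3w+1)d}$.
\end{proof}

\emph{Step 1: the corridor.}
Let $\Lambda$ be large and $h=4C_0/\Lambda$. Take the largest $k$ with $2^{k+1}h\sqrt d\le1$. With the path of Lemma~\ref{lem:path}, put
\[
y_i=hz_i,\qquad L=Nh,\qquad r(x)=\min_i|x-y_i|,\qquad U=r+\tfrac12r^2,\qquad \cT=\bigcup_iB(y_i,2h).
\]
Then $|y_i|\le1$ and $c\le Nh^d\le C$. Let $a_0=-\nabla U$ where $U$ is differentiable, and $a_0(x)=-x$ on the remaining null set. At a point of differentiability with nearest point $y_j$, we have $a_0(x)+x=y_j-\nabla r(x)$. Thus $|a_0(x)+x|\le2$ everywhere.

The invariant measure for $a_0$ is $\pi_0\propto e^{-2\Lambda U}\dd x$. This follows from integration by parts, Lemma~\ref{lem:chain} and Theorem~\ref{thm:stability}(b). The balls forming $\cT$ have bounded overlap, so $\vol\cT\ge c$. Also $\Lambda U\le C$ on $\cT$. The normalizing constant of $\pi_0$ therefore lies in $[c,C]$, and the density of $\pi_0$ is at least $c$ on $\cT$.

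\emph{Step 2: a slowly varying coordinate.}
Put $\Upsilon(s)=\exp(C_0(1+2s/h))$ and
\[
f_0(x)=\min_i\big\{i+2\Upsilon(|x-y_i|)\big\},\qquad f=\min\{1,f_0/N\}.
\]
Let $y_j$ be nearest to $x$. Then $|y_i-y_j|\le2|x-y_i|$, so Lemma~\ref{lem:path} gives $|i-j|\le\Upsilon(|x-y_i|)$ for every $i$. If $i$ attains the minimum in $f_0(x)$, it follows that
\[
j+\Upsilon(|x-y_i|)\le f_0(x)\le j+2\Upsilon(r(x)).
\]
In particular, $\Upsilon(|x-y_i|)\le2\Upsilon(r(x))$ for every minimizing $i$. Hence $|\nabla f|\le CL^{-1}e^{\Lambda r/2}$ almost everywhere. We conclude that
\begin{equation}\label{eq:f}
\pi_0(|\nabla f|^2)\le CL^{-2},\qquad |f-i/N|\le C/N\ \text{ on }B(y_i,h).
\end{equation}

\emph{Step 3: a test function.}
Let $\lambda$ be a large constant, to be fixed below. Let $g$ minimize
\[
\pi_0(|\nabla g|^2)+2\lambda L^{-2}\pi_0\big((g-f)^2\big)
\]
over the weighted Sobolev space $H^1(\pi_0)$. Truncation shows that $0\le g\le1$. Comparison with $f$ gives, with $C$ independent of $\lambda$,
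\begin{equation}\label{eq:g}
\pi_0(|\nabla g|^2)\le CL^{-2},\qquad \pi_0\big((g-f)^2\big)\le C/\lambda .
\end{equation}
The Euler--Lagrange equation is
\begin{equation}\label{eq:EL}
\tfrac12\Delta g+\Lambda a_0\cdot\nabla g=\lambda L^{-2}(g-f).
\end{equation}
Since $a_0$ is locally bounded, interior regularity for the Laplacian gives $g\in W^{2,p}_{\mathrm{loc}}$ for all $p<\infty$. In particular $g\in C^1$.

Let $g_i$ be the Lebesgue average of $g$ over $B(y_i,h)$. By \eqref{eq:f}, \eqref{eq:g} and Step 1,
\[
\frac1N\sum_i(g_i-i/N)^2\le C/\lambda+C/N^2 .
\]
Fix $\lambda$ and $\Lambda_0$ large. Then there are $i\le N/4$ and $j\ge3N/4$ with $g_j-g_i\ge1/4$. Translating one ball onto the next shows that $|g_{l+1}-g_l|\le Ch^{1-d}\int_{B(y_l,2h)}|\nabla g|\dd x$. We sum over $l$ and use $h^{1-d}\le CL$. This yields
\[
\int_\cT|\nabla g|\dd\pi_0\ge\frac{2c_1}{L}
\]
for some $c_1>0$. By \eqref{eq:g} and the Cauchy--Schwarz inequality, the set
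\[
E=\{x\in\cT:|\nabla g(x)|\ge c_1/L\}
\]
satisfies $\pi_0(E)\ge c_2$ for some $c_2>0$.

\emph{Step 4: a small perturbation with a large effect.}
Let $u=\ind_E\nabla g/|\nabla g|$. For $|t|\le1$, the drift $a_t=a_0+tu$ belongs to $\mathcal D$. Denote its generator by $\cA_t$ and its invariant measure by $\pi_t$. By \eqref{eq:EL},
\[
\cA_tg=\lambda L^{-2}(g-f)+t\Lambda\ind_E|\nabla g| ,
\]
which is a bounded function. It\^o's formula holds for $W^{2,p}_{\mathrm{loc}}$ functions, $p>d$, of a uniformly elliptic diffusion with locally bounded coefficients \cite[Section~2.10]{Kry}. Since $g$ and $\cA_tg$ are bounded, the local martingale in that formula is a martingale. Stationarity then gives $\pi_t(\cA_tg)=0$. For $t=0$ this says that $\pi_0(g-f)=0$.

Put $t_1=1/(2\Lambda L)=1/(8C_0N)$, so that $t_1\le\min\{1/2,\,C\Lambda^{-d}\}$. Let $\mathsf d=\sup_G|\pi_{t_1}(G)-\pi_0(G)|$, the supremum being over Borel sets. Then
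\[
\frac{c_1(c_2-\mathsf d)}{2L^2}\le t_1\Lambda\int_E|\nabla g|\dd\pi_{t_1}
=\frac{\lambda}{L^2}(\pi_0-\pi_{t_1})(g-f)\le\frac{2\lambda\,\mathsf d}{L^2}.
\]
Hence $\mathsf d\ge c_1c_2/(c_1+4\lambda)$. Approximating a Borel set with respect to $\pi_0+\pi_{t_1}$, we find a finite union of cubes $G$ with $\pi_{t_1}(G)-\pi_0(G)\ge c_3>0$.

Let $\epsilon\le\epsilon_0:=c_3/12$, and divide $[0,t_1]$ into $\lfloor c_3/(12\epsilon)\rfloor$ equal intervals. One of them, say $[t,t']$, satisfies
\begin{equation}\label{eq:pair}
\pi_{t'}(G)-\pi_t(G)\ge12\epsilon,\qquad t'-t\le C\epsilon\Lambda^{-d}.
\end{equation}

\emph{Step 5: hiding the parameter in random signs.}
Let $s\in\{t,t'\}$. Let $\chi_j$ be constant on each dyadic cube of side $2^{-j}$, with independent values $\pm1$ of mean $s$. The random drift $a^{(j)}=a_0+\chi_ju$ belongs to $\mathcal D$. It has finitely many possible values, since $E$ is bounded. We claim that its invariant measure $\pi^{(j)}$ converges to $\pi_s$ in total variation, almost surely, as $j\to\infty$.

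For bounded compactly supported $F$, the variance of $\int\chi_jF\dd x$ is at most $2^{-jd}\int F^2\dd x$. By the Borel--Cantelli lemma and separability of $L^1$, almost surely $\chi_j\to s$ weak-$*$ in $L^\infty$. Fix such a realization.

By Lemma~\ref{lem:chain}, the measure $\mu^{(j)}=\varpi^{-1}\pi^{(j)}$ has density $\varrho_j=\int p^{(j)}(x,\cdot)\,\mu^{(j)}(\mathrm dx)$, where $p^{(j)}$ is the transition density of the chain for $a^{(j)}$. As an element of $L^1$, the function $p^{(j)}(x,\cdot)$ depends only on $(x,a^{(j)}(x))$, and it does so continuously. For $x$ in a bounded set, it therefore stays in a compact subset of $L^1$ that is independent of $j$. Closed convex hulls of compact sets are compact. By Theorem~\ref{thm:stability}(a), the measures $\mu^{(j)}$ are uniformly bounded and tight. Hence $(\varrho_j)$ is relatively compact in $L^1$.

Let $\varrho$ be a limit point. Strong convergence of the densities and weak-$*$ convergence of $\chi_j$ give $\int\varpi\varrho\,\cA_sF\dd x=0$ for all $F\in C_c^2$. Also $\int\varpi\varrho\dd x=1$. By Lemma~\ref{lem:chain} and Theorem~\ref{thm:stability}(b), $\varpi\varrho\dd x=\pi_s$. This proves the claim. We may therefore fix $j$ such that
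\[
\Prob\big(|\pi^{(j)}(G)-\pi_s(G)|>\epsilon\big)\le1/16\qquad\text{for both }s\in\{t,t'\}.
\]

\emph{Step 6: reduction to testing.}
Suppose an algorithm has MSE at most $\epsilon^2$ and uses at most $\mathsf Q$ evaluations in expectation, for every $a\in\mathcal D$. Run it on $a^{(j)}$, and stop it if it asks for more than $16\mathsf Q$ evaluations. By Step 5 and Markov's inequality, with probability at least $13/16$ it finishes and returns a value within $5\epsilon$ of $\pi_s(G)$. By \eqref{eq:pair}, it then identifies $s$.

Each evaluation reveals at most one new sign. A new sign is independent of those seen before, however the point was chosen. The procedure is thus a randomized test based on $\lfloor16\mathsf Q\rfloor$ independent signs of mean $s$. The two laws of these signs must consequently be at total variation distance at least $5/8$. The Kullback--Leibler divergence for one sign is at most $(t'-t)^2/(1-t'^2)\le2(t'-t)^2$. Pinsker's inequality gives
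\[
(5/8)^2\le16\,\mathsf Q\,(t'-t)^2 .
\]
By \eqref{eq:pair}, $\mathsf Q\ge c\,\Lambda^{2d}\epsilon^{-2}$. \qed

\begin{thebibliography}{99}

\bibitem{BJL} J. Blanchet, J. Jin and H. Liu, \emph{Exact simulation of multivariate diffusions and bridges}, arXiv:2610.11330 (2026).

\bibitem{Butz} A. R. Butz, \emph{Convergence with Hilbert's space filling curve}, J. Comput. System Sci. \textbf{3} (1969).

\bibitem{DMTVW} A. R. Dinner, J. C. Mattingly, J. O. B. Tempkin, B. Van Koten and J. Weare, \emph{Trajectory stratification of stochastic dynamics}, SIAM Rev. \textbf{60} (2018).

\bibitem{DTVW} A. R. Dinner, E. H. Thiede, B. Van Koten and J. Weare, \emph{Stratification as a general variance reduction method for Markov chain Monte Carlo}, arXiv:1705.08445 (2017).

\bibitem{EP} M. Eg\'ea and F. Panloup, \emph{Multilevel-Langevin pathwise average for Gibbs approximation}, arXiv:2109.07753 (2021).

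\bibitem{ENS} S. M. Ermakov, V. V. Nekrutkin and A. S. Sipin, \emph{Random Processes for Classical Equations of Mathematical Physics}, Kluwer, 1989.

\bibitem{FG} W. Fang and M. B. Giles, \emph{Multilevel Monte Carlo method for ergodic SDEs without contractivity}, J. Math. Anal. Appl. \textbf{476} (2019).

\bibitem{GMSVZ} M. B. Giles, M. B. Majka, L. Szpruch, S. Vollmer and K. Zygalakis, \emph{Multilevel Monte Carlo methods for the approximation of invariant measures of stochastic differential equations}, Stat. Comput. \textbf{30} (2020).

\bibitem{GTH} W. K. Grassmann, M. I. Taksar and D. P. Heyman, \emph{Regenerative analysis and steady state distributions for Markov chains}, Oper. Res. \textbf{33} (1985).

\bibitem{HZ} Y. He and C. Zhang, \emph{On the query complexity of sampling from non-log-concave distributions}, arXiv:2502.06200 (2025).

\bibitem{HS} M. R. Hestenes and E. Stiefel, \emph{Methods of conjugate gradients for solving linear systems}, J. Res. Nat. Bur. Standards \textbf{49} (1952).

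\bibitem{HR} H. Hoel and S. Ragunathan, \emph{Higher-order spring-coupled multilevel Monte Carlo method for invariant measures}, arXiv:2403.06310 (2024).

\bibitem{ILVZ} Y. Iguchi, S. Livingstone, G. Vasdekis and R.-Y. Zhang, \emph{Pathwise skew-symmetric discretisation for SDEs with superlinear drift}, arXiv:2607.17735 (2026).

\bibitem{KM} W. S. Kendall and G. Montana, \emph{Small sets and Markov transition densities}, Stochastic Process. Appl. \textbf{99} (2002).

\bibitem{Kry} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{LSW} H. Lee, M. Santana-Gijzen and J. Weare, \emph{Sampling with collective variables: Relative error analysis for umbrella sampling under general conditions}, arXiv:2610.18717 (2026).

\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes}, Adv. Appl. Probab. \textbf{25} (1993).

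\bibitem{MTY} P. Mykland, L. Tierney and B. Yu, \emph{Regeneration in Markov chain samplers}, J. Amer. Statist. Assoc. \textbf{90} (1995).

\bibitem{Nov} E. Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Math. 1349, Springer, 1988.

\bibitem{Num} E. Nummelin, \emph{A splitting technique for Harris recurrent Markov chains}, Z. Wahrsch. Verw. Gebiete \textbf{43} (1978).

\bibitem{OC} C. A. O'Cinneide, \emph{Entrywise perturbation theory and error analysis for Markov chains}, Numer. Math. \textbf{65} (1993).

\bibitem{Osg} W. F. Osgood, \emph{A Jordan curve of positive area}, Trans. Amer. Math. Soc. \textbf{4} (1903).

\bibitem{PP} G. Pag\`es and F. Panloup, \emph{Weighted multilevel Langevin simulation of invariant measures}, Ann. Appl. Probab. \textbf{28} (2018).

\bibitem{RCJ} H. Ruzayqat, N. K. Chada and A. Jasra, \emph{Unbiased estimation using underdamped Langevin dynamics}, arXiv:2206.07202 (2022).

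\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{TVW} E. Thiede, B. Van Koten and J. Weare, \emph{Sharp entrywise perturbation bounds for Markov chains}, SIAM J. Matrix Anal. Appl. \textbf{36} (2015).

\bibitem{VCK} A. Vacher, O. Chehab and A. Korba, \emph{Sampling from multi-modal distributions with polynomial query complexity in fixed dimension via reverse diffusion}, arXiv:2501.00565 (2025).

\bibitem{WBD} A. Warmflash, P. Bhimalapuram and A. R. Dinner, \emph{Umbrella sampling for nonequilibrium processes}, J. Chem. Phys. \textbf{127} (2007).

\end{thebibliography}
\end{document}
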